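\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Global Approximate Controllability by Localized Wells\\
for the Incompressible Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider the degenerate system describing two immiscible
incompressible fluids, without gravity, in a closed smooth reservoir
of dimension $n\ge2$ with smooth permeability. The controls are the
injection rate, the production rate and the composition of the
injected fluid. They are distributed over an arbitrary nonempty open
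set, and no bound on the rates is imposed in advance. We prove that
every saturation can be approached in $L^2$, in any positive time, by
one open-loop control that serves for all initial data and all weak
solutions. We also prove that a fixed pair of wells, operated at a
sufficiently high rate, sweeps the whole reservoir up to any given
error. The injected volume required stays bounded as the capillarity
vanishes.
\end{abstract}


\section{Introduction}

This paper determines which saturations can be approached by acting
on the wells of the incompressible ``dead oil isotherm'' system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\dv\left(K\nabla\varphi(u)\right)+\dv\left(b(u)v\right)
=b(k)f_1-b(u)f_2 & \text{in } Q_T,\\
v=-d(u)K\nabla p,\qquad \dv v=f_1-f_2 & \text{in } Q_T,\\
v\cdot\nu=K\nabla\varphi(u)\cdot\nu=0 & \text{on } \partial\Omega\times(0,T),\\
\left.u\right|_{t=0}=u_0,
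\end{cases}
\end{equation}
where $Q_T=\Omega\times(0,T)$ and $\Omega\subset\mathbb{R}^n$,
$n\ge2$, is a smooth bounded domain.

Here $u\in[0,1]$ is the reduced oil saturation, $p$ the global
pressure and $v$ the total velocity. The rock has a smooth
permeability $K(x)$. The fluids are described by the fractional flow
$b$, the total mobility $d$ and the capillary function $\varphi$. The
operator has access to a small open set $\omega\subset\Omega$ only.
There a mixture of saturation $k$ is injected at the rate $f_1\ge0$,
and the resident mixture is produced at the rate $f_2\ge0$. This is
the standard model of two-phase flow with wells \cite{CJ,GM,GRC}.

Sidi Ammi and Torres \cite{ST} asked where the wells should be
installed. They studied a planar variant of \eqref{P}, with Dirichlet
data, a term $\partial_tp$ in the pressure equation and a control
acting in all of $\Omega$. Their cost functional measures, among other
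things, the distance from $u$ to a prescribed $U$. For optimal control
of the incompressible model, see \cite{CCYSL}. Existence of minimizers
and optimality conditions leave open a prior question: how close to
$U$ can a given well site bring the saturation? Numerical studies of
discretized models find that local controllability depends strongly on
the positions of the wells and of the front \cite{vD}. For a single
fluid obeying Darcy's law, Higaki, Liao and Sueur \cite{HLS} prove
approximate Lagrangian controllability, in the line of Glass and
Horsin \cite{GH}. In that problem the transported set does not
influence the velocity. In \eqref{P} it does. Moreover, different
saturation levels travel at different speeds, and fast pumping
produces shocks and viscous fingers. We know of no earlier global
controllability theorem for \eqref{P}.

Our main result, Theorem~\ref{thm:main}, says that every site will do.
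Given any nonempty open $\omega$, any measurable $U:\Omega\to[0,1]$
and any $T,\eps>0$, there is a control $(f_1,f_2,k)$ in $\omega$ such
that
\[
\|u(T)-U\|_{L^2(\Omega)}\le\eps
\]
for \emph{every} initial saturation and \emph{every} weak solution.
There is no smallness condition on the data or on the mobility
contrast. The functions $b'$ and $\varphi'$ may vanish at $0$ and $1$
at any rate. The control depends on $\varphi$ only through an upper
bound, and the injected volume is bounded independently of $T$ and
$\varphi$. Time-dependent targets can be tracked as well
(Corollary~\ref{cor}). The result has limits: both fluids must be
available for injection, the pressure is not prescribed, and we obtain
no estimate of the volume in terms of $\eps$. The variant with
$\partial_tp$ is not treated.

The proof rests on three facts. First, \eqref{P} has an entropy,
built from the mobility, whose flux always has a favourable sign when
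integrated against the pressure gradient of the single-fluid problem.
Hence a fixed pair of wells erases any initial state, whatever fingers
form. Second, without capillarity, every function constant along the
streamlines of a single-fluid flow is a steady state outside the
wells, and these states approximate every target. Third, each of the
steady states we construct can be stabilized from $\omega$. In a norm
with a Carleman weight of parameter $\tau$, transport damps
perturbations at a rate of order $\tau$, while a suitable pressure
control keeps the nonlocal coupling of order $\tau^{1/2}$.

Several tools are borrowed. The fast time scale on which diffusion
becomes a perturbation is that of Coron \cite{Cor}. Runge
approximation is used to design potential flows in \cite{GH,HLS}.
Moving along a path of stabilized steady states is the method of Coron
and Tr\'elat \cite{CT}. Carleman weights adapted to a transport field
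appear in \cite{BEG}, and Carleman estimates with sources in
divergence form in \cite{IP}. The comparison of weak and smooth
solutions is the relative entropy method of Dafermos and DiPerna
\cite{Daf,DiP}.

Section~\ref{sec2} contains the hypotheses and preliminary lemmas. The
three facts above are proved in Sections~\ref{sec3}, \ref{sec4}
and~\ref{sec5}. They are combined in Section~\ref{sec6}.


\section{Notation and Functional Spaces}\label{sec2}

The following hypotheses are in force throughout.
\begin{description}
\item[(H1)] $b,d,\varphi\in C([0,1])\cap C^\infty((0,1))$; $d>0$ on
$[0,1]$; $b'>0$ and $\varphi'>0$ on $(0,1)$; $b(0)=\varphi(0)=0$ and
$b(1)=1$.

\item[(H2)] $\Omega\subset\mathbb{R}^n$, $n\ge2$, is a bounded
connected open set with $C^\infty$ boundary; $\omega\subset\Omega$ is
open and nonempty; $K\in C^\infty(\bar\Omega)$ is a symmetric positive
definite matrix.
\end{description}
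Hypothesis (H1) allows the Corey, Brooks--Corey and van Genuchten
laws.

We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(\Omega)$
and $H^j(\Omega)$, and set
\[
\cL z=\dv(K\nabla z),\qquad |\xi|_K^2=K\xi\cdot\xi .
\]
Integrals without a domain are over $\Omega$, and double integrals are
over $Q_T$. A \emph{Neumann solution} of $-\dv(A\nabla z)=\dv G+F$ is
a function $z\in H^1$ such that
$\int A\nabla z\cdot\nabla\psi=\int(F\psi-G\cdot\nabla\psi)$ for all
$\psi\in H^1$.

A \emph{control} is a triple $(f_1,f_2,k)\in L^\infty(Q_T)^3$ such
that $0\le k\le1$, the rates $f_1,f_2$ are nonnegative and vanish
outside $\omega$, and $f:=f_1-f_2$ satisfies $\int f=0$ for a.e.\ $t$.
A \emph{weak solution} is a pair $(u,p)$ such that $0\le u\le1$,
$u:[0,T]\to L^2(\Omega)$ is weakly continuous,
\[
\varphi(u),\,p\in L^2(0,T;H^1(\Omega)),\qquad
\partial_tu\in L^2(0,T;H^1(\Omega)'),
\]
and, with $v=-d(u)K\nabla p$, for a.e.\ $t$ and all
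$\psi\in H^1(\Omega)$,
\begin{gather}
\langle\partial_tu,\psi\rangle
+\int\left(K\nabla\varphi(u)-b(u)v\right)\cdot\nabla\psi
=\int\left[(b(k)-b(u))f_1+b(u)f\right]\psi,\label{w1}\\
-\int v\cdot\nabla\psi=\int f\psi.\label{w2}
\end{gather}
For the classical existence theory see \cite{AD,CJ,Chen,GRC}.
Uniqueness is never used. The words ``every weak solution'' always
include every initial value.

An \emph{entropy} is a function $\eta\in C^2([0,1])$, not necessarily
convex, such that $\eta''$ has compact support in $(0,1)$. We
associate with it functions $q,\Psi\in C([0,1])$ and a dissipation
$D_\eta$ by
\[
q'=\eta'b',\qquad \Psi'=\eta'\varphi',\quad\Psi(0)=0,\qquad
D_\eta=\frac{\eta''(u)}{\varphi'(u)}\,|\nabla\varphi(u)|_K^2 .
\]

\begin{lemma}
\label{lem:ent}
Let $(u,p)$ be a weak solution, $\eta$ an entropy, and
$\psi\in C^\infty(\bar\Omega)$ with $K\nabla\psi\cdot\nu=0$. Then
$e(t)=\int\eta(u)\psi$ is absolutely continuous on $[0,T]$, and
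\[
e'+\int D_\eta\psi=\int\Psi(u)\cL\psi+\int q(u)v\cdot\nabla\psi
+\int\left[\eta'(u)(b(k)-b(u))f_1+q(u)f\right]\psi .
\]
\end{lemma}

\begin{proof}
The functions $\eta'(u)$, $\Psi(u)$ and $(b\eta'-q)(u)$ are $C^1$
functions of $\varphi(u)$, so they belong to $L^2(0,T;H^1)$. Put
$z=\eta'(u)\psi$. We recall the chain rule
$e'=\langle\partial_tu,z\rangle$ (cf.\ \cite{AL}). By linearity we may
suppose that $\eta$ is convex and $\psi\ge0$. Then
\[
e(t')-e(t)\ge\langle u(t')-u(t),z(t)\rangle
\quad\text{for all $t'$ and a.e.\ $t$.}
\]
Taking $t'=t\pm h$ and letting $h\to0$ gives the chain rule in the
sense of distributions. So $e$ agrees a.e.\ with an absolutely
continuous $\tilde e$. Weak lower semicontinuity gives $e\le\tilde e$
everywhere. Averaging the displayed inequality over $t$ near $t'$
gives $e\ge\tilde e$. The identity now follows on testing \eqref{w1}
with $z$ and \eqref{w2} with $(b\eta'-q)(u)\psi$.
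\end{proof}

We need two classical results on the operator $\cL$.

\begin{lemma}[Carleman estimate {\cite[Chapter VIII]{Hor}}]
\label{lem:car}
Let $B\Subset\Omega$ be open, and let $\bar p\in C^\infty(\bar\Omega)$
have no critical point in $\bar B$. If $\kappa$ is large enough and
$\rho=e^{-\kappa\bar p}$, there are $C,\tau_0$ such that
\[
\tau^{3/2}\|e^{\tau\rho}z\|+\tau^{1/2}\|e^{\tau\rho}\nabla z\|
\le C\|e^{\tau\rho}\cL z\|
\]
for all $\tau\ge\tau_0$ and all $z\in H^2$ with compact support in $B$.
\end{lemma}

\begin{lemma}[Unique continuation \cite{Aro}]
\label{lem:uc}
If $\cL z=0$ in a connected open set and $\nabla z=0$ on a subset of
positive measure, then $z$ is constant.
\end{lemma}

Indeed, at a density point $x_0$ of that subset, $z-z(x_0)$ vanishes
to infinite order, and Aronszajn's theorem applies.

A \emph{pair of wells} in a smooth domain $D\subset\Omega$ consists of
nonnegative $F_1,F_2\in C_c^\infty(D)$ with equal integrals, such that
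the sets $\{F_i>0\}$ are open balls with disjoint closures. The
Neumann solution of $-\cL P=F_1-F_2$ in $D$ satisfies
\begin{equation}
\label{nonzero}
\nabla P\ne0\quad\text{a.e.\ in } D .
\end{equation}
In the two balls this holds because $\cL P\neq0$. Outside them it
follows from Lemma~\ref{lem:uc}: the complement of the closed balls is
connected, and the flux of $K\nabla P$ around the first ball is not
zero.


\section{Sweeping of the Reservoir}\label{sec3}

The case $c=0$ of the next theorem is ordinary waterflooding.

\begin{theorem}
\label{thm:sweep}
Assume (H1)--(H2). Let $(F_1,F_2)$ be a pair of wells supported in
$\omega$, let $c\in[0,1]$ and let $\eps>0$. There is $V>0$,
independent of $T$ and $\varphi$, with the following property. If
\[
\lambda T\ge V\left(1+T\varphi(1)\right),
\]
then every weak solution with the control $(\lambda F_1,\lambda F_2,c)$
satisfies $\|u(T)-c\|\le\eps$.
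\end{theorem}

\begin{proof}
Put $P=p/\lambda$, and let $P_0$ be a Neumann solution of
$-d(c)\cL P_0=F_1-F_2$. By \eqref{w2}, for a.e.\ $t$,
\begin{equation}
\label{same}
\int d(u)K\nabla P\cdot\nabla\psi=\int d(c)K\nabla P_0\cdot\nabla\psi
\qquad\forall\psi\in H^1(\Omega).
\end{equation}
In particular $\|\nabla P\|\le C$. Define
\[
\gamma(s)=1-(s-c)^2\in[0,1],\qquad
q_*(s)=1+\frac{d(c)}{d(s)}-2\gamma(s)\sqrt{\frac{d(c)}{d(s)}} .
\]
The function $q_*$ is continuous and $q_*(c)=0$. Using \eqref{same}
with $\psi=P_0$ and with $\psi=P$, and completing the square, we find
\begin{equation}
\label{key}
\begin{split}
&\int q_*(u)\,d(u)K\nabla P\cdot\nabla P_0\\
&\quad=\int d(c)|\nabla P_0|_K^2+d(u)|\nabla P|_K^2
-2\gamma(u)\sqrt{d(c)d(u)}\,K\nabla P\cdot\nabla P_0\\
&\quad\ge d(c)\int\left(1-\gamma(u)^2\right)|\nabla P_0|_K^2
\ \ge\ d(c)\int(u-c)^2|\nabla P_0|_K^2 .
\end{split}
\end{equation}

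Consider now entropies with $\eta(c)=\eta'(c)=0$, and normalize $q$ by
$q(c)=0$. Set
\[
r(s)=\eta'(s)(b(s)-b(c))-q(s)=\int_c^s\eta''(s')(b(s')-b(c))\,ds'
\]
and $\mathcal D_\eta=D_\eta+\lambda r(u)F_1+\lambda q(u)F_2$.
Lemma~\ref{lem:ent} reads
\begin{equation}
\label{bal}
\frac{d}{dt}\int\eta(u)\psi+\int\mathcal D_\eta\psi
+\lambda\int q(u)d(u)K\nabla P\cdot\nabla\psi=\int\Psi(u)\cL\psi .
\end{equation}
The quantity $\mathcal D_\eta$ is linear in $\eta$, and is nonnegative
when $\eta$ is convex. For convex $\eta$, the choice $\psi=1$ shows
that $\int\eta(u)$ is nonincreasing and that
$\iint\mathcal D_\eta\le|\Omega|\max\eta$. This has two consequences.
First, $\|u(t)-c\|$ is nonincreasing, since $(s-c)^2$ is a uniform
limit of such convex entropies. Second, for general $\eta$, define
$\eta_0$ by $\eta_0''=|\eta''|$ and $\eta_0(c)=\eta_0'(c)=0$. The
functions $\eta_0\pm\eta$ are convex, so
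\begin{equation}
\label{diss}
\iint|\mathcal D_\eta|\le\iint\mathcal D_{\eta_0}\le|\Omega|\max\eta_0 .
\end{equation}

Given $\delta>0$, choose a smooth $q$ with $|q-q_*|\le\delta$ which
vanishes near $c$ and is constant near $0$ and near $1$. It is the
flux of the entropy defined by $\eta'=q'/b'$, $\eta(c)=0$. This
entropy does not depend on $\varphi$, and
$|\Psi|\le\varphi(1)\max|\eta'|$. Integrating \eqref{bal} with
$\psi=P_0$ and using \eqref{diss}, we get
\[
\lambda\iint q(u)d(u)K\nabla P\cdot\nabla P_0
\le C_\delta\left(1+T\varphi(1)\right).
\]
Together with \eqref{key} and the bound on $\nabla P$, this gives
\[
\frac1T\iint(u-c)^2|\nabla P_0|_K^2\le C\delta+\frac{C_\delta}{V}.
\]
Since $\|u(t)-c\|$ is nonincreasing, for every $\sigma>0$ we have
\[
\|u(T)-c\|^2\le\frac1T\iint(u-c)^2
\le\left|\{|\nabla P_0|_K\le\sigma\}\right|
+\frac1{\sigma^2}\Big(C\delta+\frac{C_\delta}{V}\Big).
\]
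In view of \eqref{nonzero}, it remains to choose $\sigma$, then
$\delta$, then $V$.
\end{proof}


\section{Density of Steady States}\label{sec4}

In this section and the next, capillarity is absent. A \emph{smooth
trajectory} on $[0,S]$ is a pair
\[
\tilde u\in C^1(\bar Q_S)\cap C([0,S];C^2(\bar\Omega)),\qquad
\tilde p\in C([0,S];C^2(\bar\Omega))
\]
with the following properties. We have $0<\tilde u<1$, $\tilde u=1/2$
near $\partial\Omega$, and $K\nabla\tilde p\cdot\nu=0$. Moreover, with
$\tilde v=-d(\tilde u)K\nabla\tilde p$,
\begin{equation}
\label{traj}
\partial_t\tilde u+\tilde v\cdot\nabla b(\tilde u)=0,\qquad
\dv\tilde v=0\qquad\text{outside }\omega .
\end{equation}
In both sections we suppose that $\omega$ is a ball with
$\bar\omega\subset\Omega$. We denote by $\omega_1$ the concentric ball
of half the radius, and put $\Gamma=\partial\omega_1$.

Let $\bar p\in C^\infty(\bar\Omega)$ satisfy
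\begin{equation}
\label{pbar}
\cL\bar p=0\ \text{ outside }\omega_1,\qquad
K\nabla\bar p\cdot\nu=0\ \text{ on }\partial\Omega .
\end{equation}
The field $X=-K\nabla\bar p$ is tangent to $\partial\Omega$, so it has
a global flow $\Phi_t$. Let $\Gamma^+$ be the set of $y\in\Gamma$
whose orbit leaves $\bar\omega_1$ transversally at $y$ and comes back,
the first return being transversal. By the implicit function theorem,
$\Gamma^+$ is open in $\Gamma$ and the return time $\ell(y)$ is
smooth. The map $(s,y)\mapsto\Phi_{s\ell(y)}(y)$ is a diffeomorphism
from $(0,1)\times\Gamma^+$ onto an open set
$\mathcal O\subset\Omega\setminus\bar\omega_1$. We use $(s,y)$ as
coordinates on $\mathcal O$, so that $X=\ell(y)^{-1}\partial_s$. The
orbits that are tangent to $\Gamma$ somewhere consist of critical
values of the map $\mathbb{R}\times\Gamma\ni(t,y)\mapsto\Phi_t(y)$. By
Sard's theorem they cover a null set.

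Let $\theta\in C_c^\infty(\Gamma^+)$ with $|\theta|<1/2$. Choose
$\zeta_1\in C_c^\infty(\Gamma^+;[0,1])$ equal to $1$ near
$\supp\theta$. Both ends of each arc $\{y=\mathrm{const}\}$ lie in
$\omega$. We can therefore choose $\chi\in C_c^\infty((0,1);[0,1])$,
whose support is an interval, such that
\begin{equation}
\label{chi}
\chi(s)=1\quad\text{whenever } y\in\supp\zeta_1
\text{ and }(s,y)\notin\omega .
\end{equation}
Extending functions on $\mathcal O$ by zero, put
\begin{equation}
\label{steady}
\bar u_\vartheta=\tfrac12+\vartheta\,\chi(s)\theta(y),
\qquad 0\le\vartheta\le1 .
\end{equation}
Outside $\omega$ we have $X\cdot\nabla\bar u_\vartheta=0$, and hence
\[
\dv\left(d(\bar u_\vartheta)X\right)
=-d(\bar u_\vartheta)\cL\bar p
+d'(\bar u_\vartheta)X\cdot\nabla\bar u_\vartheta=0 .
\]
Thus all the pairs $(\bar u_\vartheta,\bar p)$ are steady smooth
trajectories, and they share the same pressure.

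\begin{theorem}
\label{thm:dense}
Let $U:\Omega\to[0,1]$ be measurable and let $\eps>|\omega|$. Then
$\bar p$ and $\theta$ can be chosen so that
$\|\bar u_1-U\|^2\le4\eps$.
\end{theorem}

\begin{proof}
\emph{Step 1: cells attached to the wells.} By the theorems of
Lebesgue and Vitali, there are finitely many disjoint closed balls
$B_j\subset\Omega\setminus\bar\omega$ and numbers $c_j\in(0,1)$ with
\begin{equation}
\label{balls}
\Big|\Omega\setminus\Big(\omega\cup\bigcup_jB_j\Big)\Big|
+\sum_j\int_{B_j}|U-c_j|<\eps .
\end{equation}
Take slightly larger open balls $B_j'$ with disjoint closures in
$\Omega\setminus\bar\omega$, and points $x_j\in B_j'\setminus B_j$.
The manifold $\Omega\setminus\bigcup B_j$ is connected and has
dimension at least two. So it has a compactly supported diffeomorphism
$\Xi$ that sends every $x_j$ into $\omega_1$ and fixes some point of
$\omega_1$. Extend $\Xi$ by the identity, and put $D_j=\Xi(B_j')$ and
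$D=\bigcup D_j$. The $D_j$ are smooth domains with disjoint closures.
Each $D_j$ contains $B_j$ and meets $\omega_1$. The set
$\Omega\setminus\bar D$ is connected, and
$\omega_2=\omega_1\setminus\bar D$ is not empty.

\emph{Step 2: a flow in each cell.} Place a pair of wells in
$D_j\cap\omega_1$, and call its difference $F^j$. Let $p_j$ be a
Neumann solution of $-\cL p_j=F^j$ in $D_j$, and let $\Phi^j_t$ be the
flow of $X_j=-K\nabla p_j$ in $D_j$. Let $N_j$ be the set of points
whose forward orbit never meets $\omega_1$. For $t\ge0$, the map
$\Phi^j_t$ sends $N_j$ into itself and has Jacobian $1$ on $N_j$.
Hence $|N_j\setminus\Phi^j_t(N_j)|=0$ and
$\int_{N_j}p_j\circ\Phi^j_t=\int_{N_j}p_j$. Differentiating at $t=0$
gives $\int_{N_j}|\nabla p_j|_K^2=0$, so $|N_j|=0$ by \eqref{nonzero}.
The same holds for backward orbits.

We may therefore choose compact sets $E_j\subset B_j$, with
$\sum|B_j\setminus E_j|<\eps$, whose $X_j$-orbits reach the open set
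$\omega_1$ in both time directions. By compactness and continuous
dependence, there are compact sets $E_j'\subset D_j$ and $\delta>0$
with the following property. If a smooth field $X$ satisfies
\begin{equation}
\label{close}
|X-X_j|<\delta\quad\text{on }E_j'\text{ for all }j,
\end{equation}
then the $X$-orbit of each point of $E_j$ reaches $\omega_1$, in both
time directions, before leaving $D_j$.

\emph{Step 3: Runge approximation.} For $F\in C_c^\infty(\omega_2)$
with zero mean, let $P_F$ be a Neumann solution of $-\cL P_F=F$ in
$\Omega$. We claim that the closure of $\{\nabla P_F\}$ in $L^2(D)^n$
contains $\nabla h$ whenever $h\in H^1(D)$ and $\cL h=0$ in $D$.

Indeed, let $H\in L^2(D)^n$ be orthogonal to all $\nabla P_F$. Extend
it by zero, and let $z$ be a Neumann solution of $-\cL z=\dv H$ in
$\Omega$. Then $\int Fz=0$ for all $F$ as above, so $z$ is constant on
$\omega_2$. By Lemma~\ref{lem:uc} it is constant on
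$\Omega\setminus\bar D$. Subtracting this constant, we have
$z\in H_0^1(D)$. Testing with an extension of $h$ gives
$\int_DH\cdot\nabla h=-\int_DK\nabla z\cdot\nabla h=0$, which proves
the claim.

Let $P$ be a Neumann solution of $-\cL P=\sum F^j$ in $\Omega$. Apply
the claim to the function $h$ equal to $p_j-P$ on $D_j$. By interior
estimates, the approximation of $\nabla h$ is uniform on the sets
$E_j'$. For a suitable $F$, the function $\bar p=P+P_F$ thus satisfies
\eqref{pbar} and \eqref{close}.

\emph{Step 4: conclusion.} By Step 2 and Sard's theorem, almost every
point of $E_j$ lies in $\mathcal O$ and has its coordinate $y$ in
$\Gamma^+\cap D_j$. Take $\theta=\sum(c_j-\frac12)\theta_j$, where
$\theta_j\in C_c^\infty(\Gamma^+\cap D_j;[0,1])$ equals $1$ on a
sufficiently large compact set. By \eqref{chi}, we then have
$\bar u_1=c_j$ on $E_j$, except on sets of total measure less than
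$\eps$. With \eqref{balls}, we conclude that
$\|\bar u_1-U\|^2\le\int|\bar u_1-U|\le4\eps$.
\end{proof}


\section{Stabilization of Steady States}\label{sec5}

We next show that one can travel along the family \eqref{steady}.

\begin{theorem}
\label{thm:stab}
Let $\bar u_\vartheta$ be given by \eqref{steady}. There is $\delta>0$
with the following property. If $\vartheta,\vartheta'\in[0,1]$ and
$|\vartheta-\vartheta'|\le\delta$, there is a smooth trajectory,
defined for all $t\ge0$, such that $\tilde u(0)=\bar u_{\vartheta'}$
and $\|\tilde u(t)-\bar u_\vartheta\|\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Write $\bar u=\bar u_\vartheta$ and $Lz=\dv(d(\bar u)K\nabla z)$. Put
\[
\zeta=\chi(s)\zeta_1(y),\qquad
Z=\supp\chi\times\supp\zeta_1\subset\mathcal O .
\]
Fix an open set $B$ with $Z\subset B\Subset\mathcal O$, a function
$\xi\in C_c^\infty(B)$ equal to $1$ near $Z$, and an integer
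$m>n/2+2$. Since $X\ne0$ on $\mathcal O$, Lemma~\ref{lem:car} provides
a weight $\rho=e^{-\kappa\bar p}$. This weight increases along the
flow:
\begin{equation}
\label{mono}
X\cdot\nabla\rho=\kappa\rho\,|\nabla\bar p|_K^2>0\quad\text{on }Z .
\end{equation}
We set $\mu=e^{-\tau\rho}\le1$ and $\|z\|_*=\|e^{\tau\rho}z\|$. All
constants below are independent of $\vartheta\in[0,1]$. Those written
$C$ are also independent of $\tau$, and those written $C_\tau$ may
depend on it. The pressure control comes from the following lemma.

\begin{lemma}
\label{lem:press}
For all large $\tau$ there is a linear map $G\mapsto\pi=\Pi G$,
defined on the $L^2$ vector fields vanishing outside $Z$, with the
following properties. The function $\pi$ is a Neumann solution of
$-L\pi=\dv G+F_G$ for some $F_G\in C_c^\infty(\omega)$, and
\begin{align}
\|\pi\|_{j+1}&\le C_\tau\|G\|_j\qquad(0\le j\le m),\label{p1}\\
\|\zeta\mu\nabla\pi\|&\le C\tau^{1/2}\|\mu G\|,\label{p2}\\
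\|\zeta\mu\nabla\pi\|_m&\le C\|\mu G\|_m+C_\tau\|G\|_{m-1}.\label{p3}
\end{align}
\end{lemma}

\begin{proof}
For $H\in L^2(Z)^n$, let $z=z_H$ be the Neumann solution of
$-Lz=\dv H$ with $\int_\omega z=0$. Then $\|z\|_1\le C\|H\|_*$. Fix a
sequence of functions $e_i\in C_c^\infty(\omega)$ with zero mean,
dense among the functions of zero mean in $L^2(\omega)$. We first
prove that there are $C_0$, independent of $\tau$, and $N=N(\tau)$
such that
\begin{equation}
\label{obs}
\|1_Z\nabla z_H\|_*^2\le\mathcal Q(H):=
C_0\tau\|H\|_*^2+N\sum_{i\le N}\Big(\int e_iz_H\Big)^2 .
\end{equation}

Let $z_1$ be the Neumann solution of $-Lz_1+\Lambda\tau^2z_1=\dv H$.
If $\Lambda$ is a large enough constant, testing with
$e^{2\tau\rho}z_1$ gives
\[
\|\nabla z_1\|_*+\tau\|z_1\|_*\le C\|H\|_* .
\]
We have $-L(z-z_1)=\Lambda\tau^2z_1$, so $z_2=\xi(z-z_1)$ belongs to
$H^2$. Put $\mathcal N=\supp\nabla\xi\subset\mathcal O\setminus Z$ and
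$[z]^2=\int_{\mathcal N}(z^2+|\nabla z|^2)$. Then
\[
\|Lz_2\|_*\le C\tau\|H\|_*+C_\tau[z].
\]
The operator $L-d(\bar u)\cL$ has order one, so Lemma~\ref{lem:car}
also holds for $L$ when $\tau$ is large. Apply it to $z_2$. Since
$z=z_1+z_2$ near $Z$, we obtain
\begin{equation}
\label{obs1}
\|1_Z\nabla z\|_*\le C\tau^{1/2}\|H\|_*+C_\tau[z].
\end{equation}

We claim that for every $\alpha>0$ there is $N$ such that
\begin{equation}
\label{obs2}
[z]\le\alpha\|z\|_1+N\sum_{i\le N}\Big|\int e_iz\Big|
\end{equation}
for all $z\in H^1(\Omega)$ with $\int_\omega z=0$ and $\cL z=0$ in
$\Omega\setminus Z$. Otherwise there is a sequence $z^N$ of such
functions, bounded in $H^1$, with $[z^N]=1$ and $\int e_iz^N\to0$ for
each $i$. A weak limit $z$ vanishes on $\omega$ and solves $\cL z=0$
in $\Omega\setminus Z$. By interior estimates, $[z]=1$. Now every
point of $\mathcal O\setminus Z$ is joined to $\Gamma\subset\omega$ by
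an arc of its orbit that avoids $Z$. So Lemma~\ref{lem:uc} gives $z=0$
on $\mathcal O\setminus Z$, a contradiction.

Since $\bar u=1/2$ outside $Z$, inequality \eqref{obs2} applies to
$z_H$. Take $\alpha=1/C_\tau$, insert the result in \eqref{obs1}, and
enlarge $N$. This proves \eqref{obs}.

The form $\mathcal Q$ is the square of an equivalent Hilbert norm on
$L^2(Z)^n$. By \eqref{obs}, the functional
$H\mapsto\int G\cdot\nabla z_H$ has norm at most $\|\mu G\|$ with
respect to it. Let $H_G$ be its Riesz representative, so that
$\mathcal Q(H_G)\le\|\mu G\|^2$. Put
$F_G=N\sum_{i\le N}\left(\int e_iz_{H_G}\right)e_i$. Then
\[
\int G\cdot\nabla z_H=C_0\tau\int\mu^{-2}H_G\cdot H+\int F_Gz_H
\qquad\forall H\in L^2(Z)^n .
\]
Let $\pi$ be the Neumann solution of $-L\pi=\dv G+F_G$ with zero mean.
Testing the equation of $z_H$ with $\pi$, and that of $\pi$ with
$z_H$, we get
\[
\int H\cdot\nabla\pi=\int G\cdot\nabla z_H-\int F_Gz_H
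=C_0\tau\int\mu^{-2}H_G\cdot H .
\]
Hence $\nabla\pi=C_0\tau\mu^{-2}H_G$ on $Z$, and
$\|1_Z\mu\nabla\pi\|^2\le C_0\tau\,\mathcal Q(H_G)$. This is
\eqref{p2}. Since $\|F_G\|_m\le C_\tau\|G\|$, elliptic regularity
gives \eqref{p1}.

Finally,
\[
L(\xi\mu\pi)=-\dv(\mu G)+G\cdot\nabla\mu-\xi\mu F_G+[L,\xi\mu]\pi .
\]
The commutator has order one. By \eqref{p1}, the last three terms are
bounded in $H^{m-1}$ by $C_\tau\|G\|_{m-1}$. The elliptic estimate for
the Dirichlet problem then bounds $\|\xi\mu\pi\|_{m+1}$ by the
right-hand side of \eqref{p3}. As
$\zeta\mu\nabla\pi=\zeta\nabla(\xi\mu\pi)-\zeta\pi\nabla\mu$, estimate
\eqref{p3} follows.
\end{proof}

We return to the proof of Theorem~\ref{thm:stab}.

\emph{Step 1: the pressure.} Let $w\in H^m$ be supported in $Z$, with
$\|w\|_m\le\delta_1$. Here $\delta_1=\delta_1(\tau)\le1$ is small; in
particular $\tilde u=\bar u+w$ takes its values in a fixed compact
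subset of $(0,1)$. Put $\gamma=d(\tilde u)-d(\bar u)$. Since $H^m$ is
an algebra and $\|\gamma\|_m\le C\|w\|_m$, estimate \eqref{p1} and a
Neumann series give a unique solution $\pi\in H^{m+1}$ of
\[
\pi=\Pi\left[\gamma K\nabla(\bar p+\pi)\right].
\]
Set $\tilde p=\bar p+\pi$ and $G=\gamma K\nabla\tilde p$. Then
$\dv(d(\tilde u)K\nabla\tilde p)=L\bar p-F_G$, which vanishes outside
$\omega$. This is the second equation of \eqref{traj}. Define
\[
Y=-K\nabla\pi,\qquad
Y_1=-K\nabla\Pi\left[d'(\bar u)\,w\,K\nabla\bar p\right].
\]
From \eqref{p1} and $\|\gamma-d'(\bar u)w\|_m\le C\|w\|_m^2$ we get
\begin{equation}
\label{Y}
\|Y\|_m\le C_\tau\|w\|_m,\qquad \|Y-Y_1\|_m\le C_\tau\|w\|_m^2 .
\end{equation}
Subtracting the equations of two such functions $\pi$ shows that
$w\mapsto Y$ is Lipschitz on this ball, both in the $H^m$ norm and in
the $L^2$ norm. We take $\delta_1$ so small that $\|Y\|_m\le1$.

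\emph{Step 2: the saturation.} Put $a=b'd$. Outside $\omega$ we have
$X\cdot\nabla\bar u=0$, so the first equation of \eqref{traj} reads
\begin{equation}
\label{true}
\partial_tw+a(\tilde u)(X+Y)\cdot\nabla w
=-a(\tilde u)Y\cdot\nabla\bar u .
\end{equation}
We solve instead the truncated equation
\begin{equation}
\label{trunc}
\partial_tw+A\cdot\nabla w+\tau(1-\zeta)w
=-\zeta a(\tilde u)Y\cdot\nabla\bar u,\qquad
A=\zeta a(\tilde u)(X+Y),
\end{equation}
with $w(0)=(\vartheta'-\vartheta)\chi\theta$. The field $A$ and the
right-hand side are supported in $Z$. As functions of $w$ in the ball
of Step 1, they are bounded in $H^m$ and Lipschitz in $L^2$, and
$\|A\|_m\le C$. The usual iteration for symmetric hyperbolic equations
therefore applies: the iterates are bounded in $H^m$ and contract in
$L^2$ (see \cite[Chapter 2]{Maj}). It gives a solution
$w\in C_tH^m\cap C^1_tH^{m-1}$, supported in $Z$, which can be
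continued as long as $\|w\|_m\le\delta_1/2$.

\emph{Step 3: decay.} The function $W=\mu w$ satisfies
\[
\partial_tW+A\cdot\nabla W+\tau\sigma W
=-\zeta a(\bar u)\mu Y_1\cdot\nabla\bar u+R,
\]
where $\sigma=\zeta a(\bar u)X\cdot\nabla\rho+1-\zeta$ and
\[
R=-\tau W\left(A-\zeta a(\bar u)X\right)\cdot\nabla\rho
-\zeta\mu\left(a(\tilde u)Y-a(\bar u)Y_1\right)\cdot\nabla\bar u .
\]
By \eqref{mono}, $\sigma\ge\sigma_0$ for some $\sigma_0>0$ independent
of $\tau$ and $\vartheta$. By \eqref{Y},
$\|R\|_m\le C_\tau\|W\|_m^2$. Estimates \eqref{p2} and \eqref{p3} give
\[
\|\zeta\mu Y_1\|\le C\tau^{1/2}\|W\|,\qquad
\|\zeta\mu Y_1\|_m\le C\|W\|_m+C_\tau\|W\|_{m-1}.
\]
For $|\alpha|\le m$ we also have the commutator bounds
\[
\|[\partial^\alpha,A\cdot\nabla]W\|\le C\|W\|_m,\qquad
\|[\partial^\alpha,\tau\sigma]W\|\le C_\tau\|W\|_{m-1}.
\]
The energy estimates in $L^2$ and $H^m$, justified by mollification,
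are thus
\begin{align*}
\frac12\frac{d}{dt}\|W\|^2
&\le\left(C\tau^{1/2}-\sigma_0\tau\right)\|W\|^2+C_\tau\|W\|_m^3,\\
\frac12\frac{d}{dt}\|W\|_m^2
&\le\left(C-\sigma_0\tau\right)\|W\|_m^2
+C_\tau\|W\|_{m-1}\|W\|_m+C_\tau\|W\|_m^3 .
\end{align*}
We now fix $\tau$ so large that both parentheses are at most $-2$. By
interpolation, there is $\Lambda'$ such that
$C_\tau\|W\|_{m-1}\|W\|_m\le\|W\|_m^2+\Lambda'\|W\|^2$. Then
$E=\|W\|_m^2+\Lambda'\|W\|^2$ satisfies
\[
\tfrac12E'\le-E+C_\tau E^{3/2}.
\]
If $\delta$ is small enough, the solution is therefore global, and
\begin{equation}
\label{decay}
\|w(t)\|_m+\|Y(t)\|_{L^\infty}\le C_\tau\delta\,e^{-t/2}.
\end{equation}

\emph{Step 4: removal of the truncation.} The field $A$ is Lipschitz
and vanishes outside $Z$, so a characteristic of $A$ that meets $Z$
stays in $Z$. Along it, for small $\delta$,
\[
\dot s=\zeta a(\tilde u)\Big(\frac1{\ell(y)}+Y\cdot\nabla s\Big)
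\ge\frac{\zeta a(\tilde u)}{2\ell(y)},\qquad
|\dot y|\le C\zeta a(\tilde u)|Y|\le C_\tau\delta\,\dot s .
\]
Since $0<s<1$, the total displacement in $y$ is at most
$C_\tau\delta$. Both $w(0)$ and the right-hand side of \eqref{trunc}
vanish unless $y\in\supp\theta$. Hence, for small $\delta$, the
functions $w(t)$ and $\bar u-\frac12$ are supported in the compact set
$Z'=\{(s,y)\in Z:\zeta_1(y)=1\}$ for all $t$.

Let $x\notin\omega$. If $x\in Z'$, then $\zeta(x)=1$ by \eqref{chi},
and \eqref{trunc} coincides with \eqref{true} at $x$. If $x\notin Z'$,
then $\tilde u=1/2$ near $x$ for all $t$, and \eqref{true} holds
trivially. Since $m>n/2+2$, the pair $(\tilde u,\tilde p)$ has the
regularity of a smooth trajectory. It converges to $\bar u$ by
\eqref{decay}.
\end{proof}


\section{Controllability of the Saturation}\label{sec6}

We return to the full system \eqref{P} and to an arbitrary $\omega$.

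\begin{theorem}
\label{thm:main}
Assume (H1)--(H2). Let $U:\Omega\to[0,1]$ be measurable, and let
$\eps,T,\varphi^*>0$. There is a control $(f_1,f_2,k)$ in $\omega$
such that, for every $\varphi$ as in (H1) with
$\varphi(1)\le\varphi^*$, every weak solution of \eqref{P}, whatever
its initial value, satisfies
\[
\|u(T)-U\|\le\eps .
\]
The injected volume $\iint f_1$ can be taken independent of $T$ and
$\varphi^*$.
\end{theorem}

\begin{proof}
We first show that weak solutions follow smooth trajectories when the
capillarity is small.

\begin{lemma}
\label{lem:ws}
For every smooth trajectory $(\tilde u,\tilde p)$ on $[0,S]$ there are
a control and a constant $C$, both independent of $\varphi$, such that
every weak solution with this control satisfies
\[
\|u(t)-\tilde u(t)\|^2
\le C\left(\|u(0)-\tilde u(0)\|^2+t\,\varphi(1)\right),
\qquad 0\le t\le S .
\]
\end{lemma}

\begin{proof}
The functions $f=\dv\tilde v$ and
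$h=\partial_t\tilde u+\tilde v\cdot\nabla b(\tilde u)$ are bounded and
vanish outside $\omega$, and $\int f=0$. The values of $\tilde u$ lie
in a compact interval $I\subset(0,1)$. For a large constant $\lambda$,
the formulas
\[
f_1=\lambda1_\omega,\qquad f_2=f_1-f,\qquad b(k)=b(\tilde u)+h/\lambda
\]
therefore define a control, and
\begin{equation}
\label{tilde}
\partial_t\tilde u
=(b(k)-b(\tilde u))f_1-b'(\tilde u)\,\tilde v\cdot\nabla\tilde u .
\end{equation}

Choose a convex entropy with $\eta(s)=s^2/2$ in a neighbourhood of
$I$. Put $w=u-\tilde u$ and
$\mathcal E=\int\left(\eta(u)-u\tilde u+\tilde u^2/2\right)$. Then
$\mathcal E$ is comparable to $\|w\|^2$. By \eqref{w2},
\[
\int b(\tilde u)\,v\cdot\nabla\tilde u
=\int v\cdot\nabla\left(\tilde ub(\tilde u)-q(\tilde u)\right)
=\int\left(q(\tilde u)-\tilde ub(\tilde u)\right)f .
\]
We combine this identity with Lemma~\ref{lem:ent} for $\psi=1$, with
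\eqref{w1} for $\psi=\tilde u$, and with \eqref{tilde}. The result is
\begin{align*}
\mathcal E'\le{}&
\int\left[(\eta'(u)-\tilde u)(b(k)-b(u))-w\,(b(k)-b(\tilde u))\right]f_1\\
&+\int\left[q(u)-q(\tilde u)-\tilde u\,(b(u)-b(\tilde u))\right]f\\
&-\int\left[b(u)-b(\tilde u)-b'(\tilde u)w\right]\tilde v\cdot\nabla\tilde u\\
&-\int(b(u)-b(\tilde u))(v-\tilde v)\cdot\nabla\tilde u
-\int\varphi(u)\cL\tilde u .
\end{align*}
Each square bracket is bounded in absolute value by $Cw^2$. For $u$
near $I$ this is Taylor's formula, and for other values of $u$ it
holds because $|w|$ is bounded below. In the same way,
$|b(u)-b(\tilde u)|+|d(u)-d(\tilde u)|\le C|w|$. The difference
$p-\tilde p$ is a Neumann solution of
\[
-\dv\left(d(u)K\nabla(p-\tilde p)\right)
=\dv\left((d(u)-d(\tilde u))K\nabla\tilde p\right),
\]
so $\|v-\tilde v\|\le C\|w\|$. Hence
$\mathcal E'\le C\mathcal E+C\varphi(1)$, and Gronwall's lemma
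concludes the proof.
\end{proof}

Call $U$ \emph{attainable} if for every $\eps>0$ there are $S>0$,
$\alpha>0$ and a control on $(0,S)$ with the following property: for
every $\varphi$ with $\varphi(1)\le\alpha$, every weak solution
satisfies $\|u(S)-U\|\le\eps$. The set $\mathcal A$ of attainable
states has three properties.
\begin{enumerate}
\item It is closed in $L^2(\Omega)$, by definition.
\item It contains the constant $1/2$, by Theorem~\ref{thm:sweep} with
$T=1$ and $\lambda=2V$.
\item If a smooth trajectory starts in $\mathcal A$, it stays in
$\mathcal A$. Indeed, first bring $u$ close enough to $\tilde u(0)$,
then apply the control of Lemma~\ref{lem:ws}, and take $\alpha$ small.
\end{enumerate}

Let $U:\Omega\to[0,1]$ be measurable and let $\eps'>0$. Apply
Sections~\ref{sec4} and~\ref{sec5} with a ball $\omega'\Subset\omega$
of measure less than $\eps'$ in place of $\omega$. Smooth trajectories
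for $\omega'$ are also smooth trajectories for $\omega$. We have
$\bar u_0=1/2\in\mathcal A$. If $\bar u_{\vartheta'}\in\mathcal A$ and
$|\vartheta-\vartheta'|\le\delta$, then
$\bar u_\vartheta\in\mathcal A$, by Theorem~\ref{thm:stab} and
properties 1 and 3. After finitely many steps we get
$\bar u_1\in\mathcal A$. By Theorem~\ref{thm:dense},
$\|\bar u_1-U\|^2\le4\eps'$. Since $\eps'$ is arbitrary,
$U\in\mathcal A$.

It remains to rescale time. Let $S$, $\alpha$ and
$(\hat f_1,\hat f_2,\hat k)$ correspond to $U$ and $\eps$, and put
$\varrho=\min\{T/S,\alpha/\varphi^*\}$. Keep the wells closed until
$T_0=T-\varrho S$. Afterwards use
\[
f_i(x,t)=\varrho^{-1}\hat f_i(x,t'),\qquad k(x,t)=\hat k(x,t'),\qquad
t'=(t-T_0)/\varrho .
\]
Let $(u,p)$ be a weak solution with this control. As a function of
$t'\in(0,S)$, the pair $(u,\varrho p)$ is a weak solution with the
control $(\hat f_1,\hat f_2,\hat k)$ and the capillary function
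$\varrho\varphi$. Since $\varrho\varphi(1)\le\alpha$, we obtain
$\|u(T)-U\|\le\eps$. The injected volume is that of $\hat f_1$.
\end{proof}

\begin{corollary}
\label{cor}
Assume (H1)--(H2). For every measurable $U:Q_T\to[0,1]$ and every
$\eps>0$, there is a control such that every weak solution satisfies
$\|u-U\|_{L^2(Q_T)}\le\eps$. Consequently, for $1\le r<\infty$, the
infimum over controls and weak solutions of
\[
J_\beta=\frac12\|u-U\|_{L^2(Q_T)}^2
+\beta\left(\|f_1\|_{L^r(Q_T)}^r+\|f_2\|_{L^r(Q_T)}^r\right)
\]
tends to zero as $\beta\downarrow0$, uniformly in $u_0$, for every
site $\omega$.
\end{corollary}

\begin{proof}
By density, and by working on successive time intervals, we may
suppose that $U$ is independent of $t$ and smooth, with $0<U<1$ and
$U=1/2$ near $\partial\Omega$. Then $(U,0)$ is a smooth trajectory.
Divide $(0,T)$ into $N$ equal intervals. During the first $T/N^2$
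units of time of each interval, use Theorem~\ref{thm:main} to obtain
$\|u-U\|^2\le1/N$. During the rest of it, use Lemma~\ref{lem:ws} to
keep $\|u-U\|^2\le C/N$, with $C$ independent of $N$. Since
$|u-U|\le1$, we get $\|u-U\|_{L^2(Q_T)}^2\le C/N$. The last assertion
follows because the control is bounded and does not depend on $u_0$.
\end{proof}

\begin{remark}
Two of the restrictions in Theorem~\ref{thm:main} are necessary.
First, it fails for $n=1$. If $\Omega=(0,1)$ and
$\omega\subset(\frac12,1)$, then $v=0$ on $(0,\frac12)$, so that
\[
\Big|\int(u(T)-u_0)\psi\Big|\le T\varphi(1)\int|\cL\psi|
\qquad\forall\psi\in C_c^\infty\left(0,\tfrac12\right)
\]
for every control. Second, it fails if only water may be injected. If
$k=0$, then \eqref{w1} with $\psi=1$ shows that $\int u$ cannot
increase.
\end{remark}


\end{document}
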